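# On the determination of nonconvex vector optimization problems by their solution maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a nonconvex vector optimization problem can be recovered from the weak Pareto solution sets of its linear perturbations. With one objective, these sets are known to determine the convex envelope, but not the function. We prove that each further objective reveals one more dimension. Under a standard asymptotic condition, the solution map of a problem with $m$ lower semicontinuous objectives determines the infimum of each objective on every affine subspace of codimension $m-1$, up to one constant per objective. It determines all problems in $n$ variables if and only if $m\ge n+1$. We characterize the constraint sets on which fewer objectives suffice and give a Hölder estimate for the recovery. Two objectives suffice for coercive quasiconvex problems. For small perturbations of smooth robustly quasiconvex problems the threshold is reversed: local determination holds if and only if $m\le n$.

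**Mathematics Subject Classification** 90C29 · 90C31 · 90C26 · 49N45 · 49J52

## 1 Introduction

Linear perturbations are a basic way to probe an optimization problem. They model changes of prices, and they are the variables of conjugate duality. Given a nonempty closed set $X\subset\mathbb R^n$ and lower semicontinuous (lsc) functions $f_1,\dots,f_m\colon\mathbb R^n\to\mathbb R$, consider
$$\mathrm{Min}_{\mathbb R^m_+}\{f^u(x):=(f_1(x)-\langle u_1,x\rangle,\dots,f_m(x)-\langle u_m,x\rangle)\;:\;x\in X\},\tag{VP$_u$}$$
where $u=(u_1,\dots,u_m)\in\mathbb R^{m\times n}$. Let $\mathrm{Sol}^w_f(u)$ be its set of weak Pareto solutions. Extending the scalar results of [6], Nghi, Kien and Tuyen [8] proved that the asymptotic condition
$$X^\infty\cap\bigcup_{i=1}^m\mathcal K(f_i)=\{0\}\tag{1}$$
makes this map upper semicontinuous at $0$, with nonempty compact values near $0$. They also treated robustly quasiconvex objectives.

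We study the opposite direction: *how much of $f$ and $X$ can be read from the map $\mathrm{Sol}^w_f$?* Only the solution sets are given, with no objective values, weights or multipliers. At best, then, each objective can be recovered on $X$ up to an additive constant.

For $m=1$ the inverse of the solution map is the Fenchel subdifferential. Rockafellar [10] showed that it determines a proper lsc convex function up to a constant. Benoist and Daniilidis [2] showed that it determines the closed convex envelope of an epi-pointed nonconvex function; see also [3]. Nonconvex functions themselves have been determined from other data, such as the global slope [13], or the local slope together with the critical values [4], assuming continuity and finite slopes.

For $m\ge2$ the inverse of the solution map is the weak subdifferential of vector duality [12], and we know of no determination theorem for it. Work on inverse multiobjective optimization, such as [5], has a different aim: it fits objectives from a finite-dimensional space to Pareto critical points with given multipliers.

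The scalar theory rests on the fact that a minimizer is a derivative of the optimal value. This has no direct vector counterpart, since the solution map need not determine the Pareto front even up to translation (Example 4.1). Our method is to let $m-1$ of the perturbations grow at two different rates. The corresponding objectives then act as linear constraints, much as in the $\varepsilon$-constraint method, and the remaining objective can be integrated along one half of an affine subspace. The results are as follows.

- Under (1), the solution map determines $\inf_X(f_i+p)-\inf_Xf_i$ for every maximum $p$ of $m$ affine functions (Theorem 3.2). The case $m=1$ is the known determination of the convex envelope. For $m\le n$, the number of affine functions cannot be increased.

- If $m\ge n+1$, the solution map determines $X$ and the objectives, assumed only to be lsc and bounded below. If $m\le n$, this fails even for $C^\infty$ data (Theorem 4.1). We give an exact criterion for each constraint set (Theorem 4.2). For mixed-integer problems with $d\ge1$ continuous variables the threshold is $m=d+1$, whatever the number of integer variables. For Lipschitz data on $\mathbb R^n$ and $m\ge n+1$, the recovery is Hölder stable (Theorem 4.3).

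- Two objectives determine coercive quasiconvex problems in every dimension (Proposition 5.1). Small perturbations determine smooth robustly quasiconvex problems near their solution set exactly when $m\le n$ (Theorem 5.1).

Section 2 fixes the notation. Section 3 contains a comparison principle and the main theorem. Section 4 is devoted to determination and its stability, and Section 5 to quasiconvex objectives. Section 6 lists some questions that remain open.

## 2 Preliminaries

We write $I:=\{1,\dots,m\}$, $\mathbf 1:=(1,\dots,1)\in\mathbb R^m$ and $\|u\|:=\max_i\|u_i\|$. The unit simplex of $\mathbb R^m$ is $\Lambda$, and $\mathbb B_r$ is the open ball of radius $r$ about the origin. Inequalities between vectors are componentwise, and $\inf\emptyset=+\infty$. For $h\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and $v\in\mathbb R^n$, put $h^v:=h-\langle v,\cdot\rangle$. We call $h$ *coercive* if its sublevel sets are bounded. The set of all maxima of $m$ affine functions on $\mathbb R^n$ is denoted by $\mathcal P_m$.

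A *problem* is a pair $(f,X)$ as in Section 1. The set $X$ may be bounded or unbounded.

**Definition 2.1.** A point $y\in X$ *strictly dominates* $x\in X$ in (VP$_u$) if $f^u(y)<f^u(x)$. A point of $X$ is a *weak Pareto solution* if it is not strictly dominated. A point $x\in X$ is a *Pareto solution* if no $y\in X$ satisfies $f^u(y)\le f^u(x)$ and $f^u(y)\ne f^u(x)$.

Throughout, $(g,Y)$ is a second problem with the same $m$ and $n$, and $\mathrm{Sol}^w_g$ is its solution map.

**Definition 2.2.** The problems $(f,X)$ and $(g,Y)$ are *equivalent* if $X=Y$ and $f-g$ is constant on $X$.

We say that $(f,X)$ is *bounded below* if every $f_i$ is bounded below on $X$. In that case we put
$$F_i:=f_i-\inf\nolimits_Xf_i\ \text{ on }X,\qquad F_i:=+\infty\ \text{ outside }X.$$
The functions $G_i$ are defined from $(g,Y)$ in the same way. All these functions are lsc and have infimum $0$. Equivalence means that $F_i=G_i$ for all $i$.

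In (1), $X^\infty$ is the set of limits of sequences $x_k/t_k$ with $x_k\in X$ and $t_k\to+\infty$. The cone $\mathcal K(f_i)$ consists of the vectors $d$ with $\liminf_{t\to+\infty,\,d'\to d}f_i(td')/t\le0$. We work with the growth condition
$$\exists\,\gamma>0,\ C\in\mathbb R:\qquad f_i(x)\ge\gamma\|x\|-C\quad\forall x\in X,\ i\in I.\tag{2}$$

**Remark 2.1.** Condition (1) implies (2). Otherwise, for some $i$ there are $x_k\in X$ with $f_i(x_k)<\|x_k\|/k-k$. Lower semicontinuity forces $\|x_k\|\to\infty$, and every cluster point of $x_k/\|x_k\|$ is a unit vector in $X^\infty\cap\mathcal K(f_i)$.

We use the classical envelope argument (see [7]) in the following form.

**Lemma 2.1.** *Suppose that $V(\xi):=\inf_{x\in H}(h(x)+\langle\xi,\tau(x)\rangle)$ is finite on an open convex set $T$. Then $V$ is concave, locally Lipschitz and almost everywhere differentiable on $T$. If $V$ is differentiable at $\xi$ and $x$ attains the infimum, then $\nabla V(\xi)=\tau(x)$.*

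Indeed, $V$ is an infimum of affine functions, and $\tau(x)$ is a supergradient at $\xi$.

For each $k\ge0$, the vertices of a large regular simplex centred at the origin give vectors $b_1,\dots,b_{k+1}\in\mathbb R^k$ with
$$\sum_jb_j=0,\qquad\max_j\langle b_j,\xi\rangle\ge\|\xi\|\quad\forall\xi\in\mathbb R^k.\tag{3}$$
For $k=0$, read $b_1=0$.

**Definition 2.3** (see [1, 8, 9]). The map $f$ is *$\mathbb R^m_+$-quasiconvex* if each $f_i$ has convex sublevel sets. It is *$\mathbb R^m_+$-$\alpha$-robustly quasiconvex* if $f^u$ is $\mathbb R^m_+$-quasiconvex whenever $\|u\|<\alpha$.

## 3 The information contained in the solution map

We first observe that the solution map determines the minimizers of all weighted sums.

**Proposition 3.1.** *For $\lambda\in\Lambda$ and $v\in\mathbb R^n$,*
$$\mathrm{argmin}_X\big(\langle\lambda,f\rangle-\langle v,\cdot\rangle\big)=\bigcap\Big\{\mathrm{Sol}^w_f(u):\sum_i\lambda_iu_i=v\Big\}.$$

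*Proof.* A minimizer of $\langle\lambda,f^u\rangle$ cannot be strictly dominated, which gives one inclusion. If $x\in X$ is not a minimizer, there is $y\in X$ such that, with $d:=y-x\neq0$,
$$\eta:=\langle\lambda,f(x)-f(y)\rangle+\langle v,d\rangle>0.$$
Put $u_i:=v+\big(f_i(y)-f_i(x)-\langle v,d\rangle+\eta\big)d/\|d\|^2$. Then $\sum_i\lambda_iu_i=v$ and $f^u(y)=f^u(x)-\eta\mathbf 1$. Hence $x\notin\mathrm{Sol}^w_f(u)$. ∎

The next lemma turns $m-1$ objectives into $m-2$ linear equations and one linear inequality. When $m=2$, the matrix $B$ is absent.

**Lemma 3.1.** *Let $m\ge2$, let both problems be bounded below, and assume that*
$$\mathrm{Sol}^w_f(u)\subset\mathrm{Sol}^w_g(u)\quad\forall u\in\mathbb R^{m\times n}.\tag{4}$$
*Let $i\in I$, $B\in\mathbb R^{(m-2)\times n}$, $v,w\in\mathbb R^n$ and $N>0$ be such that*
$$\Theta:=F_i^v+\tfrac12|\langle w,\cdot\rangle|+N\|B\cdot\|$$
*is coercive. Fix $x_0\in X$ and put $\omega(x):=\langle w,x-x_0\rangle$. Then there is $\bar x\in X\cap Y$ such that:*

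(a) *$B\bar x=Bx_0$, $\ \omega(\bar x)\ge0$, and $F_i^v(\bar x)+\omega(\bar x)\le F_i^v(x_0)$;*

(b) *$G_i^v(\bar x)+\omega(\bar x)\le G_i^v(y)+\omega(y)$ whenever $By=Bx_0$ and $\omega(y)>(m-1)\omega(\bar x)$.*

*Proof.* We may assume that $i=m$. Take $b_1,\dots,b_{m-1}\in\mathbb R^{m-2}$ as in (3). For $k\in\mathbb N$ define
$$u^k_j:=kw-k^2B^{\top}b_j\quad(j<m),\qquad u^k_m:=v-w.$$
The set $D_k:=\{x\in X:f^{u^k}(x)\le f^{u^k}(x_0)\}$ is closed and contains $x_0$.

Put $C:=\max_jF_j(x_0)$, and let $x\in D_k$. The last objective gives
$$F_m^v(x)+\omega(x)\le F_m^v(x_0).\tag{5}$$
The other objectives give $\langle u^k_j,x-x_0\rangle\ge-C$ for $j<m$. These $m-1$ inner products have sum $(m-1)k\,\omega(x)$. Together with (3), this yields
$$\omega(x)\ge-\frac Ck,\qquad\|B(x-x_0)\|\le\frac{C+\omega(x)}k,\tag{6}$$
$$\langle u^k_j,x-x_0\rangle\le(m-1)k\,\omega(x)+(m-2)C\quad(j<m).\tag{7}$$
For $k\ge2N$, it follows from (5), (6) and $|\omega(x)|\le\omega(x)+2C$ that $\Theta(x)\le\Theta(x_0)+\frac32C$. So these sets $D_k$ lie in one compact set.

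Let $x_k$ minimize the sum of the components of $f^{u^k}$ on $D_k$. Then $x_k$ is a Pareto solution of (VP$_{u^k}$), and (4) gives $x_k\in\mathrm{Sol}^w_g(u^k)\subset Y$. Along a subsequence, $x_k\to\bar x\in X\cap Y$. Statement (a) follows from (5), (6) and lower semicontinuity.

Let $y$ be as in (b). We may assume that $y\in Y$. Since $By=Bx_0$, inequality (7) gives, for $j<m$,
$$\langle u^k_j,y-x_k\rangle\ge k\big(\omega(y)-(m-1)\omega(x_k)\big)-(m-2)C\longrightarrow+\infty.$$
On the other hand, $g_j(y)-g_j(x_k)\le G_j(y)$. Thus, for large $k$, the point $y$ is strictly better than $x_k$ in the first $m-1$ components of $g^{u^k}$. It cannot also be strictly better in the last one, so
$$G_m^v(x_k)+\omega(x_k)\le G_m^v(y)+\omega(y).$$
Lower semicontinuity gives (b). ∎

The following result resembles in form the comparison principles for slopes in [4, 13].

**Theorem 3.1** (Comparison principle). *Let $m\ge2$, let both problems be bounded below, and assume (4). Let $i\in I$ and $A\in\mathbb R^{(m-1)\times n}$ be such that $F_i+\|A\cdot\|$ and $G_i+\|A\cdot\|$ are coercive. Then*
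$$\inf_{Ax=b}G_i(x)\le\inf_{Ax=b}F_i(x)\quad\forall b\in\mathbb R^{m-1}.$$

*Proof.* We drop the index $i$ and put $L:=\{x:Ax=b\}$. We may assume that $\inf_LF<\infty$. Since $\inf G=0$, it suffices to prove that
$$\inf\nolimits_LG\le\inf\nolimits_LF+G(y^*)\quad\forall y^*\in Y.\tag{8}$$
This is clear if $y^*\in L$. Otherwise, multiply $A$ and $b$ by an orthogonal matrix so that $Ay^*-b$ is a positive multiple of the last basis vector. Let $a$ be the last row of $A$, and let $B$ consist of the other rows. Write $b=(b',\beta)$ and set
$$\tau(x):=\langle a,x\rangle-\beta,\qquad H:=\{x:Bx=b',\ \tau(x)\ge0\}.$$
The set $H$ contains both $L$ and $y^*$. For $t>0$ define
$$V_F(t):=\min_H(F+t\tau),\qquad V_G(t):=\min_H(G+t\tau).$$
These minima are finite and attained, because $F,G\ge0$ and $\|Ax\|\le\|b\|+\tau(x)$ on $H$.

**Claim.** *$V_G'(t)\le V_F'(t)$ whenever both derivatives exist.*

Let $x_0$ attain $V_F(t)$ and let $y$ attain $V_G(t)$. By Lemma 2.1, $\tau(x_0)=V_F'(t)$ and $\tau(y)=V_G'(t)$. Suppose that $\tau(y)>\tau(x_0)$, and apply Lemma 3.1 with $v=0$ and $w=ta$.

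By (a), the point $\bar x$ lies in $H$ and also attains $V_F(t)$. Hence $\tau(\bar x)=V_F'(t)$, that is, $\omega(\bar x)=0$. Since $\omega(y)>0$, (b) shows that $\bar x$ attains $V_G(t)$ as well. Then $\tau(\bar x)=V_G'(t)$, a contradiction. The claim is proved.

Integration over $[t_0,t]$, where $0<t_0<t$, gives
$$V_G(t)\le V_G(t_0)+V_F(t)-V_F(t_0)\le G(y^*)+t_0\tau(y^*)+\inf\nolimits_LF.$$
Letting $t_0\downarrow0$, we see that $V_G(t)$ is at most the right-hand side of (8) for every $t>0$. As $t\to\infty$, points $y_t$ attaining $V_G(t)$ therefore stay bounded, and $\tau(y_t)\to0$. Any cluster point lies in $L$, and lower semicontinuity gives (8). ∎

**Theorem 3.2** (Main theorem). *Let $m\ge1$. Assume that $(f,X)$ satisfies (2) and that $\mathrm{Sol}^w_f=\mathrm{Sol}^w_g$. Then:*

(a) *$(g,Y)$ satisfies (2);*

(b) *$\inf_LF_i=\inf_LG_i$ for every $i\in I$ and every affine subspace $L$ of codimension at most $m-1$;*

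(c) *$\inf(F_i+p)=\inf(G_i+p)$ for every $i\in I$ and every $p\in\mathcal P_m$.*

*Proof.* (a): For small $v$, the function $f_i^v$ attains its minimum on $X$. By Proposition 3.1, $g_i^v$ attains its minimum on $Y$. Taking for $v$ small positive and negative multiples of the basis vectors gives (2) for $(g,Y)$.

(b): For $m\ge2$, apply Theorem 3.1 in both directions. For $m=1$, both sides are $0$.

(c): We drop the index $i$. Fix $A\in\mathbb R^{(m-1)\times n}$, with $A=0$ if $m=1$. Let $T$ be the set of all $v\in\mathbb R^n$ for which there are $\gamma,N>0$ with
$$F^v(x)+N\|Ax\|\ge\gamma\|x\|-N\quad\forall x\in\mathbb R^n.\tag{9}$$
The set $T$ is open and convex, and it contains $0$. Let $L$ be a level set of $A$.

**Claim 1.** *If $v\in T$ and $x_0\in X\cap L$ is the only minimizer of $F^v$ on $L$, then $x_0$ minimizes $G^v$ on $L$.*

For $m=1$ this follows directly from the hypothesis. Let $m\ge2$, take $y\in Y\cap L$ with $y\ne x_0$, and put $d:=y-x_0$. Split $A$ into its last row $a$ and the remaining rows $B$. Fix $\sigma>0$ with $\sigma\|d\|\le\gamma/2$.

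For $t\ge2N$, inequality (9) shows that Lemma 3.1 applies with $w:=ta+\sigma d$. Denote the resulting point and affine function by $\bar x_t$ and $\omega_t$, and put $z_t:=\bar x_t-x_0$. Then $Bz_t=0$ and
$$F^v(x_0)-F^v(\bar x_t)\ge\omega_t(\bar x_t)=|\omega_t(\bar x_t)|\ge t|\langle a,z_t\rangle|-\tfrac\gamma2\|z_t\|.$$
By (9), the quantity $\frac\gamma2\|z_t\|+(t-N)|\langle a,z_t\rangle|$ is bounded above independently of $t$. So $\bar x_t$ is bounded as $t\to\infty$, and each of its cluster points lies in $L$ and minimizes $F^v$ there. Thus $\bar x_t\to x_0$. The displayed inequality and the lower semicontinuity of $F$ now give $\omega_t(\bar x_t)\to0$.

Since $\omega_t(y)=\sigma\|d\|^2>0$, Lemma 3.1(b) applies for large $t$ and yields
$$G^v(\bar x_t)\le G^v(y)+\sigma\|d\|^2.$$
Letting $t\to\infty$ and then $\sigma\downarrow0$, we obtain $G^v(x_0)\le G^v(y)$.

**Claim 2.** *$\inf_LF^v=\inf_LG^v$ for all $v\in T$.*

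By (b), $L$ meets $X$ if and only if it meets $Y$, so we may assume that it meets both. Put $\phi(v):=\inf_LF^v$ and $\psi(v):=\inf_LG^v$. On $T$, the first infimum is finite and attained.

If $\phi$ is differentiable at $v\in T$, then $x_0:=-\nabla\phi(v)$ is the only minimizer of $F^v$ on $L$. By Claim 1 it minimizes $G^v$ on $L$. Hence the concave function $\psi<+\infty$ is finite on a dense subset of $T$, and therefore on all of $T$. Lemma 2.1 now gives $\nabla\psi=\nabla\phi$ almost everywhere in $T$. So $\phi-\psi$ is constant on $T$, and it vanishes at $0$ by (b). The claim is proved.

Now let $p(x)=\max_{j\in I}(\langle q_j,x\rangle+r_j)$, and let $A$ have the rows $q_j-q_m$, $j<m$. The function $p-\langle q_m,\cdot\rangle$ is constant on each level set of $A$, and it is at most $\|A\cdot\|+\max_jr_j$.

Suppose that $\mu:=\inf(F+p)>-\infty$. For $0<s<1$ we have $F+sp\ge(1-s)F+s\mu$, and so $v:=-sq_m$ belongs to $T$. Applying Claim 2 on every level set of $A$ gives
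$$\inf(G+sp)=\inf(F+sp)\ge s\mu.$$
Letting $s\uparrow1$ at each point of $Y$, we get $\inf(G+p)\ge\mu$. This inequality is trivial if $\mu=-\infty$. By (a), the two problems can be interchanged, which gives the reverse inequality. ∎

**Remark 3.1.** (i) Statement (c) says that $F_i$ and $G_i$ have the same minorants among the minima of $m$ affine functions. Such minorants are familiar in abstract convexity [11], where $n+1$ pieces are known to suffice for representing general lsc functions. What Theorem 3.2 adds is that the solution map reveals them.

(ii) Lemma 3.1 uses only that Pareto solutions for $f^u$ are weak Pareto solutions for $g^u$. Hence (b) and (c) also hold for two problems that satisfy (2) and have the same Pareto solution map.

## 4 The determination results and their stability

**Theorem 4.1** (The threshold).

(a) *If $m\ge n+1$, any two problems that are bounded below and have the same solution map are equivalent.*

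(b) *If $m\le n$, there are two nonequivalent problems on $\mathbb R^n$ that have $C^\infty$ objectives, satisfy (1), and have the same solution map.*

*Proof.* (a): Apply Theorem 3.1 in both directions with an injective matrix $A$. The nonempty level sets of $A$ are points, so $F_i=G_i$.

(b): Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{n-m}$ and put
$$\theta(x):=(\|x'\|^2-1)^2+\|x''\|^2.$$
Let $\chi\ge0$ be a smooth function of $x'$, supported in $\{\|x'\|<1/2\}$, with $\chi(0)>0$. Take $f:=\theta\mathbf 1$ and $g:=(\theta+\chi)\mathbf 1$. Both grow superlinearly, so (1) holds.

Fix $u$, and let $\|x'\|<1/2$. Choose $d\in\mathbb R^m\times\{0\}$, $d\neq0$, with $\langle\nabla\theta(x)-u_j,d\rangle\le0$ for all $j$. This is possible: take $d$ orthogonal to the first $m-1$ vectors and adjust its sign. The second derivative of $\theta$ at $x$ in the direction $d$ is negative, so $x+sd$ strictly dominates $x$ for small $s>0$. Consequently $g=f$ on $\mathrm{Sol}^w_f(u)$. Since $g\ge f$, it follows that $\mathrm{Sol}^w_f(u)\subset\mathrm{Sol}^w_g(u)$.

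Conversely, the sublevel sets of $f^u$ are compact, so any $x\notin\mathrm{Sol}^w_f(u)$ is strictly dominated by some $y\in\mathrm{Sol}^w_f(u)$. Then $g^u(y)=f^u(y)<f^u(x)\le g^u(x)$, and $x\notin\mathrm{Sol}^w_g(u)$. ∎

**Remark 4.1.** In this example, the infima of $F_i$ and $G_i$ on $\{x'=0\}$ are $1$ and $1+\chi(0)$. These are also the limits of $\inf(F_i+p)$ and $\inf(G_i+p)$ for $p=K\max_{j\le m+1}\langle b_j,x'\rangle$ as $K\to\infty$, with $b_j$ as in (3). So, for every $m\le n$, neither the codimension in Theorem 3.2(b) nor the number of pieces in Theorem 3.2(c) can be increased.

On special constraint sets, fewer objectives may suffice. We now describe exactly when this happens.

**Definition 4.1.** Let $Z\subset\mathbb R^n$ be closed. A point $\bar x\in Z$ is *$m$-visible* if for every $\varepsilon>0$ there are $q_1,\dots,q_m\in\mathbb R^n$ such that
$$\min\{1,\|x-\bar x\|\}\le\varepsilon(1+\|x-\bar x\|)+\max_{j\in I}\langle q_j,x-\bar x\rangle\quad\forall x\in Z.\tag{10}$$

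**Theorem 4.2.** *For a nonempty closed set $Z\subset\mathbb R^n$, the following are equivalent.*

(a) *Every point of $Z$ is $m$-visible.*

(b) *Any two problems with constraint sets contained in $Z$ that satisfy (2) and have the same solution map are equivalent.*

(c) *The same holds for problems whose constraint set is $Z$.*

*Proof.* (a)⇒(b): Fix $i\in I$, $\bar x\in Z$ and a real number $r<F_i(\bar x)$. Put $\rho(x):=\|x-\bar x\|$. By (2) and lower semicontinuity at $\bar x$, there are $\gamma,M>0$ such that
$$F_i\ge r+\gamma\rho-M\min\{1,\rho\}\quad\text{on }\mathbb R^n.$$
For $\varepsilon\le\gamma/M$, take $q_j$ as in (10) and put $p:=M\max_j\langle q_j,\cdot-\bar x\rangle$. Then $F_i+p\ge r-M\varepsilon$ on $Z$, and hence everywhere. Theorem 3.2(c) gives
$$G_i(\bar x)=G_i(\bar x)+p(\bar x)\ge r-M\varepsilon.$$
Thus $G_i(\bar x)\ge F_i(\bar x)$. By symmetry, equality holds. Outside $Z$ both functions equal $+\infty$.

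(b)⇒(c) is clear.

(c)⇒(a): Suppose that, for some $\bar x\in Z$ and $\varepsilon>0$, no choice of the $q_j$ satisfies (10). With $\rho$ as above, put
$$f:=(\varepsilon\rho-\min\{1,\rho\})\mathbf 1.$$
Let $g:=f$ away from $\bar x$, and $g(\bar x):=-\varepsilon\mathbf 1$. Both maps have lsc components and satisfy (2).

For any $u$, the failure of (10) with $q_j=-u_j$ provides $x\in Z\setminus\{\bar x\}$ with
$$f^u(x)=g^u(x)<g^u(\bar x)<f^u(\bar x).$$
So in both problems $x$ strictly dominates $\bar x$, and also every point that $\bar x$ strictly dominates. Both solution sets therefore equal that of the common restriction to $Z\setminus\{\bar x\}$. The problems are not equivalent, contrary to (c). ∎

**Corollary 4.1.** *The statements of Theorem 4.2 hold:*

(a) *for $Z=\mathbb Z^{n-d}\times\mathbb R^d$ with $d\ge1$, if and only if $m\ge d+1$;*

(b) *for every closed $Z$ of zero $(m-1)$-dimensional Hausdorff measure, when $m\ge2$.*

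*In particular, two objectives suffice for pure integer problems in any number of variables.*

*Proof.* After a translation, it is enough to examine $\bar x=0\in Z$. The shell $S:=\{x\in Z:\varepsilon\le\|x\|\le1/\varepsilon\}$ is compact. Suppose that the kernel of some $A\in\mathbb R^{(m-1)\times n}$ misses $S$. After scaling, $\|Ax\|\ge1$ on $S$, and then (10) holds with $q_j:=A^\top b_j$, where the $b_j$ are as in (3).

(a): Let $m\ge d+1$. Choose a matrix $M$ with $\|Mk\|>1/\varepsilon$ for the finitely many $k\in\mathbb Z^{n-d}$ with $0<\|k\|\le1/\varepsilon$. The kernel of $(k,z)\mapsto z-Mk$ has codimension $d$ and misses $S$.

If $m\le d$, then for any $q_1,\dots,q_m$ there is a unit vector $x\in\{0\}\times\mathbb R^d$ with $\langle q_j,x\rangle\le0$ for all $j$. So (10) fails for $\varepsilon<1/2$.

(b): We use a standard covering argument. Choose $A$ uniformly from the matrices of Frobenius norm at most $1$. If $\ker A$ meets a ball of radius $r$ centred at $z\in S$, then $\|Az\|\le r$. This event has probability at most $c(r/\varepsilon)^{m-1}$, where $c$ depends only on $m$ and $n$. We can cover $S$ by such balls with $\sum r^{m-1}$ arbitrarily small. Hence $\ker A$ misses $S$ almost surely. ∎

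In the counterexamples so far, the objectives were changed only at points that are never solutions. With one objective and (2), this is the only possible ambiguity, because Theorem 3.2 determines all optimal values up to a common constant. The next example shows that two objectives behave differently.

**Example 4.1.** Let $m=2\le n$. Let $X=Y$ consist of the origin and the spheres $S_k$ of radii $k=1,2,3,4$ about it. Put
$$q_1=q_3:=(1,-2),\qquad q_2=q_4:=(-2,1),\qquad z:=(13,-13).$$
Define $f=g:=kq_k$ on $S_k$ for $k=1,2$, and $f=g:=z+kq_k$ on $S_k$ for $k=3,4$. Set $f(0):=0$ and $g(0):=z$, and extend both maps continuously to $\mathbb R^n$.

Given $u$, the set $E:=\{(\langle u_1,d\rangle,\langle u_2,d\rangle):\|d\|=1\}$ is connected and symmetric. There are two cases.

*Case 1. Some $e\in E$ satisfies $e>q_1$ or $e>q_2$.* The origin is then strictly dominated by a point of $S_1\cup S_2$ for $f^u$, and by a point of $S_3\cup S_4$ for $g^u$. Both solution sets equal that of the common restriction to the spheres.

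*Case 2. There is no such $e$.* By symmetry, $E$ misses the four open quadrants $\pm(q_k+\operatorname{int}\mathbb R^2_+)$. The complement of their union has three components: $[-1,1]^2$, $Q:=[2,\infty)\times(-\infty,-2]$ and $-Q$. Hence $E\subset[-1,1]^2$.

For $e\in E$, each of the vectors $k(q_k-e)$ and $\pm z+k(q_k-e)$ now has one nonnegative and one negative entry. These vectors include all differences between the perturbed value at a point of a sphere and the perturbed value at the origin. So in both problems the origin is a solution and strictly dominates no point.

Thus $\mathrm{Sol}^w_f=\mathrm{Sol}^w_g$. At $u=0$, however, the Pareto fronts consist of the four points
$$(-4,2),\quad(1,-2),\quad(5,-9),\quad(16,-19)$$
together with $(0,0)$ for $f$, and with $(13,-13)$ for $g$. They are not translates of each other.

We close this section with a quantitative form of Theorem 4.1(a).

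**Theorem 4.3** (Stability of the recovery). *Let $m\ge n+1$ and $X=Y=\mathbb R^n$. Assume that all $f_i$ and $g_i$ are Lipschitz with constant $\ell>0$ and have minimizers in $\mathbb B_R$. Let $\delta>0$, and suppose that, for every $u$, each point of either of the sets $\mathrm{Sol}^w_f(u)$, $\mathrm{Sol}^w_g(u)$ lies within distance $\delta$ of a point of the other. Then*
$$|F_i(x)-G_i(x)|\le4\ell\sqrt{R\delta}+2\ell\delta\quad\forall x\in\mathbb B_R,\ i\in I.$$

*Proof.* Under these assumptions, Lemma 3.1 holds with $2\ell\delta$ added to the right-hand side of (b). To see this, choose $h_k$ in its proof with $\|h_k\|\le\delta$ and $x_k+h_k\in\mathrm{Sol}^w_g(u^k)$, and compare $x_k+h_k$ with $y+h_k$. The differences of the linear terms are unchanged, and each value of $g_j$ changes by at most $\ell\delta$.

Fix $i$ and $x\in\mathbb B_R$. By symmetry, it suffices to bound $G_i(x)-F_i(x)$ from above. Let $y^*\in\mathbb B_R$ minimize $g_i$. We may assume that $D:=\|y^*-x\|>0$. Put
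$$e:=(y^*-x)/D,\qquad\Phi(s):=F_i(x+se),\qquad\Psi(s):=G_i(x+se).$$
For $t>0$, let $s(t)$ be the largest minimizer of $\Phi(s)+ts$ over $s\ge0$. The function $s(\cdot)$ is nonincreasing, and Lemma 2.1 gives $\int_0^\ell s(t)\,dt\le\Phi(0)$.

Since $m-2\ge n-1$, we can choose $B$ with kernel $\mathbb Re$. Apply the modified lemma with $v=0$, $w=te$ and $x_0=x+s(t)e$. The maximality of $s(t)$ forces $\bar x=x_0$. Therefore
$$\Psi(s(t))-\Psi(s)\le t\,(s-s(t))+2\ell\delta\quad\forall s\ge s(t).$$

Let $N\in\mathbb N$. Put $s_0:=D$, and for $1\le j\le N$ put $t_j:=j\ell/N$ and $s_j:=\min\{s(t_j),D\}$. Then
$$\Psi(s_j)-\Psi(s_{j-1})\le t_j(s_{j-1}-s_j)+2\ell\delta,\qquad\Psi(0)-\Psi(s_N)\le\ell s_N.$$
Adding these inequalities and using $\Psi(D)=0$, we get
$$\Psi(0)\le\frac\ell N\sum_{j=0}^{N-1}s_j+2N\ell\delta\le\Phi(0)+\frac{\ell D}N+2N\ell\delta.$$
It remains to take $N=\lceil\sqrt{D/(2\delta)}\,\rceil$ and to use $D\le2R$. ∎

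## 5 The Quasiconvex Case

A single objective does not determine even a robustly quasiconvex problem. On $\mathbb R$, the functions $|x|+\sqrt{|x|}$ and $|x|+2\sqrt{|x|}$ are $1$-robustly quasiconvex and satisfy (1). For both, the solution set is $\{0\}$ if $|u|\le1$ and is empty otherwise. A second objective removes this ambiguity, and linear growth is then not needed.

**Proposition 5.1.** *Let $m\ge2$, let $X$ and $Y$ be convex, and let $f$ and $g$ be $\mathbb R^m_+$-quasiconvex. Assume that each objective is coercive on its constraint set. If $\mathrm{Sol}^w_f=\mathrm{Sol}^w_g$, then the problems are equivalent.*

*Proof.* By Theorem 3.1, $F_i$ and $G_i$ have the same infimum on every hyperplane. Let $\bar x\in\mathbb R^n$ and $r<F_i(\bar x)$. The set $\{F_i\le r\}$ is compact and convex and does not contain $\bar x$, so some hyperplane $L$ through $\bar x$ misses it. Then
$$G_i(\bar x)\ge\inf\nolimits_LG_i=\inf\nolimits_LF_i\ge r.$$
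Thus $G_i\ge F_i$, and the reverse inequality follows by symmetry. ∎

The preceding results use arbitrarily large perturbations. If only small ones are allowed, as in [8], the threshold of Theorem 4.1 is reversed.

**Theorem 5.1.**

(a) *Let $m\le n$ and $X=Y=\mathbb R^n$. Let $f$ and $g$ be $C^1$ and $\mathbb R^m_+$-$\alpha$-robustly quasiconvex, let $f$ satisfy (2), and let $0<\varepsilon\le\min\{\alpha,\gamma\}$. If $\mathrm{Sol}^w_f(u)=\mathrm{Sol}^w_g(u)$ for $\|u\|<\varepsilon$, then $f-g$ is constant on*
$$\Omega:=\bigcup_{\|u\|<\varepsilon}\mathrm{Sol}^w_f(u),$$
*which is an open neighborhood of $\mathrm{Sol}^w_f(0)$.*

(b) *For every $m\ge n+1$, the conclusion of (a) fails for some smooth strongly convex $f$ and $g$.*

*Proof.* We first check that, for $\|u\|<\alpha$,
$$x\in\mathrm{Sol}^w_f(u)\iff0\in\operatorname{conv}\{\nabla f_i(x)-u_i:i\in I\}.\tag{11}$$
Necessity is the usual first-order condition. Sufficiency follows from the known pseudoconvexity of robustly quasiconvex functions [1, 9], whose short proof we recall. Let $\theta:=f_i^{u_i}$ and $\theta(x+d)<\theta(x)$. For small $\eta>0$, the function $\theta+\eta\langle d,\cdot\rangle$ is quasiconvex and is still smaller at $x+d$ than at $x$. Hence $\langle\nabla\theta(x),d\rangle\le-\eta\|d\|^2<0$. If $x+d$ strictly dominates $x$, this holds for every $i$, which excludes the right-hand side of (11). The same equivalence holds for $g$.

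(a): By (11),
$$\Omega=\{x:\operatorname{dist}(0,\operatorname{conv}\{\nabla f_i(x):i\in I\})<\varepsilon\},$$
so $\Omega$ is open. It is also the image of the connected set $\{\|u\|<\varepsilon\}\times\mathbb R^m$ under the map
$$(u,a)\mapsto\operatorname{argmin}\max_i(f_i^{u_i}-a_i).$$
By (2) and quasiconvexity, this map is upper semicontinuous and has nonempty compact convex values. Hence $\Omega$ is connected. It remains to show that $Q:=Df(x)-Dg(x)$ vanishes for each $x\in\Omega$.

Suppose that $0$ lies in the convex hull of the rows of a matrix $M$, and that $\|Df(x)-M\|<\varepsilon$. Applying (11) to both problems with $u=Df(x)-M$ shows that $M-Q$ has rank less than $m$. At least one such $M$ exists, since $x\in\Omega$. After relabeling, its rows have the form
$$M_1,\ \dots,\ M_{m-1},\ -\sum_{j<m}\mu_jM_j\tag{12}$$
with $\mu\ge0$.

For matrices of the form (12), the $m\times m$ minors of $M-Q$ are polynomials in $(M_1,\dots,M_{m-1},\mu)$. They vanish at all nearby parameters with $\mu>0$, so they vanish identically. The matrices (12), with $\mu$ now arbitrary, are dense among the matrices of rank less than $m$. Consequently $M-Q$ has rank less than $m$ whenever $M$ does.

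Suppose that some row $Q_j$ is nonzero. Take $M_j=0$, and choose the other rows of $M$ so that $M-Q$ has linearly independent rows. This is possible because $m\le n$, and it gives a contradiction. Thus $Q=0$.

(b): Choose $a_1,\dots,a_m\in\mathbb R^n$ whose convex hull contains $\mathbb B_4$. Let $\chi\neq0$ be a smooth function supported in $\mathbb B_1$, with gradient and Hessian of norm at most $1/2$. Put
$$f_i(x):=\tfrac12\|x-a_i\|^2,\qquad g_i:=f_i+\chi.$$
Let $\|u\|<1$. For $x\in\mathbb B_1$, each of the vectors $\nabla f_i(x)-u_i$ and $\nabla g_i(x)-u_i$ is within distance $3$ of $-a_i$. By (11), both solution sets contain $\mathbb B_1$. Outside $\mathbb B_1$ the gradients agree. Hence the solution sets are equal, although $f-g$ is not constant on $\mathbb B_1\subset\mathrm{Sol}^w_f(0)$. ∎

## 6 Conclusions

The weak Pareto solution map under linear perturbations contains more information than its scalar counterpart. With $m$ objectives, it determines the conjugate of each objective with respect to maxima of $m$ affine functions, up to a constant. It determines every problem that is bounded below precisely when the objectives outnumber the variables. For problems with linear growth on a given constraint set, determination is equivalent to the $m$-visibility of all its points. Quasiconvexity lowers the required number of objectives to two.

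Three questions remain open.

- When $m\le n$, Theorem 3.2 gives necessary conditions for two problems to share a solution map. Example 4.1 suggests that a complete description is delicate.
- We do not know whether the exponent $1/2$ in Theorem 4.3 is optimal.
- We do not know whether, for Lipschitz objectives and $m\ge n+1$, a bounded set of perturbations depending only on the dimensions and the Lipschitz constant already gives exact determination.
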